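\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cube}{\mathsf{Cube}_k}
\newcommand{\err}{\mathrm{err}}
\newcommand{\nor}{\mathrm{nor}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Sharp Phase Transition in the Statistical Query Complexity of\\ Agnostically Learning Cubes with Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis proved Statistical Query (SQ) lower bounds for agnostically learning intersections of halfspaces by showing that the $k$-dimensional cube of Gaussian measure $1/2$ has $L^1$ approximate degree $\Omega(\log k/\log\log k)$. The best known upper bound at error $\eps$ comes from Gaussian surface area and is $\tilde O(\log k/\eps^2)$. We determine this degree up to a factor $1+o(1)$, away from explicit critical values of $\eps$, and find a sharp phase transition at $\eps=\pi^2\ln 2/\ln\ln k$. Below the transition the degree is $\Theta(\log k/\eps^2)$. Above it the degree is only $\Theta(\log k\cdot\log(1/\eps)/\log\log(1/\eps))$, an exponentially better dependence on $\eps$ than surface area predicts. The exponent of the SQ complexity of agnostically learning rotated cubes makes the same jump. The upper bound is proved by analytic continuation along a strip, and the matching lower bound by building a resilient witness from an outer function. For fixed $\eps$, the improved upper bound extends to all boxes.
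\end{abstract}

\section{Introduction}

Intersections of halfspaces are among the simplest concepts whose learnability is not fully understood. Under Gaussian marginals on $\R^n$, the standard agnostic learner for them is $L^1$ polynomial regression \cite{kkms}. It takes time $n^{O(d)}$, where $d$ is the degree needed to approximate the concepts in $L^1$. Diakonikolas, Kane, Pittas and Zarifis \cite{dkpz}, building on \cite{dftww}, showed that no algorithm in the Statistical Query (SQ) model \cite{kearns} does essentially better. The complexity of learning is therefore governed by approximate degree.

For intersections of $k$ halfspaces and error $\eps$, Klivans, O'Donnell and Servedio \cite{kos} bounded the degree by $O(\log k/\eps^4)$ using Gaussian surface area. Pesenti, Slot and Wiedmer \cite{psw} recently improved this to $\tilde O(\log k/\eps^2)$. In the other direction, Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis \cite{hssv} proved a lower bound of $\Omega(\log k/\log\log k+1/\eps^2)$. Their explicit hard function is $\Cube$, the $\pm1$ indicator of the centered cube in $\R^k$ with Gaussian measure $1/2$. It supplies the first term, and one extra halfspace supplies the second.

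How far can the lower bound for the cube be improved? Its surface area is $\Theta(\sqrt{\log k})$, the largest possible for $2k$ facets, so one might expect the answer $\log k/\eps^2$. We show that this is correct below a sharp threshold and far from correct above it.

\begin{theorem}[Informal version of Theorem~\ref{thm:sq}]\label{thm:informal}
For large $k\le n^{0.49}$, the SQ complexity of agnostically learning rotated copies of $\Cube$ in $\R^n$ to excess error $\eps$ is
\[
n^{\Theta\left(\log k\,\cdot\,\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)}\ \text{ if }\ \eps\ge1.01\cdot\frac{\pi^2\ln2}{2\ln\ln k},
\qquad
n^{\Theta(\log k/\eps^2)}\ \text{ if }\ \eps\le0.99\cdot\frac{\pi^2\ln2}{2\ln\ln k}.
\]
\end{theorem}

Thus a two percent change in the target accuracy multiplies the exponent by $\eps^{-2+o(1)}$. The cause is a long plateau in the approximation error. Let $\err(k,d)$ be the Gaussian $L^1$ distance from $\Cube$ to the polynomials of degree at most $d$, and let
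\[
a_r:=\frac1{r!}\int_0^{\ln2}t^re^t\,dt,\qquad\text{so that}\quad a_0=1,\quad a_1\approx0.386,\quad a_2\approx0.094,\quad\dots
\]

\begin{theorem}\label{thm:error}
As $k\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $d/\ln k$ tends to a limit in $(\frac r2,\frac{r+1}2)$ for an integer $r\ge0$, then $\err(k,d)\to a_r$.
\item[(ii)] Uniformly over all $d\ge\ln k\cdot\ln\ln\ln k$,
\[
\err(k,d)=(1+o(1))\,\frac{\pi^2\ln2}{\ln\ln k+2\pi\sqrt{d/\ln k}}.
\]
\end{enumerate}
\end{theorem}

The error first descends a staircase, one step for every $\frac12\ln k$ degrees. It then stalls at
\[
\eps_k^*:=\frac{\pi^2\ln2}{\ln\ln k}
\]
until $d$ has order $\ln k\,(\ln\ln k)^2$, and only afterwards decays at the surface area rate. Theorem~\ref{thm:degree} gives the resulting asymptotics for approximate degree.

Since $\Cube$ is an intersection of $2k$ halfspaces, our lower bounds apply to that class. For $k\le n^{0.49}$, they remove the $\log\log k$ loss of \cite{hssv} at constant error, and they replace the sum $\log k+1/\eps^2$ by a product whenever $\eps\le3/\ln\ln k$. Our upper bounds show that cubes cannot give the product above the threshold. Theorem~\ref{thm:box} shows that, for fixed $\eps$ and large $k$, no other box can give it either.

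\subsection{Techniques}

Let $\theta\approx\sqrt{2\ln k}$ be half the side length of the cube. In the coordinate $y=\theta(x-\theta)$, the values $x_1,\dots,x_k$ near a facet resemble a Poisson process with intensity proportional to $e^{-y}$. A polynomial of degree $d$ resembles a function of $y$ with frequencies at most $\sqrt{2d}/\theta$. Such functions approximate a step with $L^1$ error inversely proportional to their bandwidth. This picture is accurate for one halfspace \cite{ganzburg,vaaler}, and it suggests the surface area rate. For the cube it misses an additive term $(\ln\theta)/\pi$ in the bandwidth.

\begin{enumerate}
\item[(a)] Errors in different coordinates are independent, so small centered errors add in $L^2$ while rare large errors add in $L^1$. The relevant univariate norm is therefore that of $L^1+L^2$.
\item[(b)] In this norm the exponentials $e^{sy}$ are controlled throughout the strip $\frac12\le\Re s\le1$. Near the real axis they are within $e^{-\Omega(\theta^2)}$ of low-degree polynomials. Harmonic measure decays like $e^{-2\pi|\Im s|}$ along the strip, so approximability persists for a further distance $(\ln\theta)/\pi$.
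\item[(c)] Dually, a witness must decay like $e^{y/2}$ into the interior of the cube. The outer function with that modulus oscillates near the facet at frequency $(\ln\theta)/\pi$, which matches (b). A leave-one-out cutoff combines $k$ univariate witnesses into one bounded function without losing orthogonality.
\end{enumerate}

The cutoff in (c) replaces the iterated truncation of \cite{hssv}. Their method pays a factor exponential in $d$, so it does not reach degrees much larger than $\log k$.

\subsection{Related work}

The duality between $L^1$ approximation and resilience, and its use for SQ lower bounds, are due to Dachman-Soled et al.\ \cite{dftww} on the hypercube and to \cite{dkpz} in Gaussian space. The latter paper also proves a degree bound of $\tilde\Omega(\sqrt{\log k}/\eps)$ for a one-sided version of the cube. Tikhonov and Vasilyan \cite{tv} use the $\tilde O(\log k/\eps^2)$ upper bound for proper agnostic learning. Diakonikolas and Kane \cite{dk} prove $L^1$ degree lower bounds for smoothed halfspaces. To our knowledge, no earlier upper bound for the cube beats the surface area rate.

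Our analytic tools are classical. The role of $L^1+L^2$ in sums of independent variables was established by Johnson and Schechtman \cite{js}. The strip in (b) was suggested to us by Derrida's random energy model at complex temperature \cite{derrida}. Trading decay for bandwidth through an outer function is the idea behind multiplier theorems such as \cite{bm}. The last step of the univariate upper bound is a form of the Bohr--Favard inequality \cite{vaaler}. The staircase uses truncated inclusion--exclusion, symmetrization \cite{mp}, and a composition of resilient functions in the spirit of \cite{dftww}.

\subsection{Organization}

Section~\ref{sec:lower} proves the lower bound in Theorem~\ref{thm:error}(ii). Section~\ref{sec:upper} proves all the upper bounds for the cube, and Section~\ref{sec:stairs} proves the lower bounds for the staircase. Section~\ref{sec:sq} combines them. Appendix~\ref{sec:discussion} treats general boxes, and Appendix~\ref{sec:support} contains short supporting proofs.

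\section{Preliminaries}

\subsection{Functions in Gaussian space}

We write $\gamma$ for the standard Gaussian measure on $\R$ and $\phi$ for its density. Expectations and the norms $\|\cdot\|_q$ are Gaussian unless another measure is shown. The polynomials of degree at most $d$ on $\R^k$ form $\cP_{k,d}$, and $\cP_d:=\cP_{1,d}$. The Fourier transform is $\widehat h(\xi)=\int h(y)e^{-i\xi y}dy$.

Throughout, $\eta\in(0,1/10]$ is an arbitrary fixed number. The positive constants $c,C$, the notation $O_\eta(\cdot)$ and $o(\cdot)$, and the meaning of ``large'' may depend on $\eta$, but never on $d$. Plain $O(\cdot)$ hides absolute constants.

We use a restricted range inequality of Mhaskar--Saff type \cite{ms}, proved in Appendix~\ref{sec:support}.

\begin{lemma}\label{lem:range}
If $q$ is a complex polynomial of degree at most $d$ and $X\ge(1+\eta)2\sqrt d$, then
\[
\max_{|x|\le X}|q(x)|^2\le Ce^{(1/2-c)X^2}\|q\|_2^2
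\qquad\text{and}\qquad
\int_{|x|>X}|q|^2\,d\gamma\le Ce^{-cX^2}\|q\|_2^2 .
\]
\end{lemma}

\subsection{Agnostic SQ learning and $L^1$ approximation}

Let $(x,\ell)\in\R^n\times\{\pm1\}$ be a random example with $x\sim\mathcal N(0,I_n)$. An algorithm \emph{agnostically learns} a class $\mathcal C$ to \emph{excess error} $\eps$ if, for every such distribution, it outputs with high probability an $h$ with $\Pr[h(x)\ne\ell]\le\inf_{f\in\mathcal C}\Pr[f(x)\ne\ell]+\eps$. An SQ algorithm sees the distribution only through expectations of $[-1,1]$-valued functions of $(x,\ell)$, each reported up to an additive \emph{tolerance}.

The \emph{$L^1$ $\eps$-approximate degree} $\deg_\eps(f)$ is the least degree of a polynomial $p$ with $\|f-p\|_1\le\eps$. Two known results connect it to learning.

\begin{fact}[\cite{kkms}, in the form used in \cite{dftww,hssv}]\label{fact:kkms}
If $\deg_{2\eps}(f)\le d$ for every $f\in\mathcal C$, then for every $\eps'>0$ an SQ algorithm agnostically learns $\mathcal C$ to excess error $\eps+\eps'$ with running time and inverse tolerance $\mathrm{poly}(n^d,1/\eps')$.
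\end{fact}

\begin{fact}[{\cite[Theorem 1.4]{dkpz}}]\label{fact:dkpz}
Let $k\le n^{0.49}$ and $\eps\ge n^{-c_0}$, where $c_0>0$ is a small absolute constant. Let $f:\R^k\to\{\pm1\}$ and $d=\deg_{2\eps}(f)$. Suppose $\mathcal C$ contains $x\mapsto f(Px)$ for every $P\in\R^{k\times n}$ with $PP^{\mathsf T}=I_k$. Then every SQ algorithm that agnostically learns $\mathcal C$ to excess error $\eps$ makes $2^{n^{\Omega(1)}}$ queries or a query of tolerance $n^{-\Omega(d)}$.
\end{fact}

\subsection{The cube and its tail coordinates}

For a threshold $\theta>1$, put $y=\theta(x-\theta)$ and regard functions of $x$ also as functions of $y$. Define the rescaled Gaussian measure $\nu$ and the \emph{effective bandwidth} $K$ by
\[
d\nu:=\frac{\theta}{\phi(\theta)}\,d\gamma=e^{-y-y^2/(2\theta^2)}\,dy,
\qquad
K=K(d):=\frac{\sqrt{2d}}\theta+\frac{\ln\theta}\pi .
\]
Note that $K\to\infty$ as $\theta\to\infty$, uniformly in $d$.

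When we discuss the cube, $\theta$ is chosen so that $b(x):=\one\{|x|>\theta\}$ has mean $\mu:=1-2^{-1/k}$. Then $\Cube(x)=2\prod_{j=1}^k(1-b(x_j))-1$ has mean zero. We have $k\mu\le\ln2$ and $k\mu\to\ln2$. The Mills ratio gives $\mu\sim2\phi(\theta)/\theta$, and so, uniformly in $d$,
\begin{equation}\label{eq:scale}
\theta^2\sim2\ln k,\qquad
k\gamma=\frac{\ln2+o(1)}2\,\nu,\qquad
\frac{\pi\ln2}{2K}\sim\frac{\pi^2\ln2}{\ln\ln k+2\pi\sqrt{d/\ln k}} .
\end{equation}

Let $\nor(z):=2\cdot\one\{z=0\}-1$ for integers $z\ge0$, so that $\Cube=\nor(N)$ with $N:=\sum_jb(x_j)$. The inclusion--exclusion polynomial $P_r(z):=2\sum_{j\le r}(-1)^j\binom zj-1$ has the following properties, also proved in Appendix~\ref{sec:support}.

\begin{lemma}\label{lem:poisson}
The function $\nor-P_r$ does not change sign on the nonnegative integers. If $Z$ is Poisson with mean $\ln2$, then
\[
\min_{P\in\cP_r}\E|\nor(Z)-P(Z)|=\Bigl|2\sum_{j\le r}\frac{(-\ln2)^j}{j!}-1\Bigr|=a_r .
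\]
\end{lemma}

\section{Hardness of approximation to small error via an outer function}\label{sec:lower}

The main result of this section is the lower bound in Theorem~\ref{thm:error}(ii).

\begin{theorem}\label{thm:lower}
For large $k$ and all $d\ge\ln k\cdot\ln\ln\ln k$, we have $\err(k,d)\ge(1-O(\eta))\frac{\pi\ln2}{2K}$.
\end{theorem}

The proof has three ingredients. The first is a univariate witness that has only high frequencies.

\begin{lemma}\label{lem:witness}
For large $\theta$ and all $d\ge1$, there is a function $\psi_0:\R\to[-1,1]$ of the variable $y$ such that
\begin{enumerate}
\item[(i)] $|\psi_0(y)|\le4/(\eta Ky)^2$ and $\int\psi_0^2\,d\nu=O_\eta(1/K)$;
\item[(ii)] $\widehat{\psi_0}(\xi)=0$ for $|\xi|<(1+\eta)\sqrt{2d}/\theta$;
\item[(iii)] $\int_{y>0}\psi_0\,d\nu\ge(1-O(\eta))\frac\pi{2K}$.
\end{enumerate}
\end{lemma}

The second says that high frequencies are almost orthogonal to polynomials.

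\begin{lemma}\label{lem:high}
Let $d$ be large, and let $\psi\in L^2(dx)$ satisfy $\widehat\psi(\xi)=0$ for $|\xi|<\beta:=(1+\eta)\sqrt{2d}$. Then $|\E[\psi p]|\le e^{-cd}\|\psi\|_{L^2(dx)}\|p\|_1$ for all $p\in\cP_d$.
\end{lemma}
\begin{proof}
The transform $T:=\widehat{p\phi}$ is bounded by $\|p\|_1$ and has the form $T(\xi)=q(\sqrt2\xi)e^{-\xi^2/2}$ with $\deg q\le d$. By Lemma~\ref{lem:range} with $X=\sqrt2\beta$, at most a $Ce^{-cd}$ fraction of $\int|T|^2d\xi$ comes from $|\xi|>\beta$. For large $d$ this gives
\[
\int_{|\xi|>\beta}|T|^2d\xi\le2Ce^{-cd}\int_{|\xi|\le\beta}|T|^2d\xi\le4C\beta e^{-cd}\|p\|_1^2 .
\]
Now apply Parseval and Cauchy--Schwarz, and decrease $c$.
\end{proof}

The third lets us add many witnesses while staying bounded. For a real vector $t$ of any length, let $t_{-j}$ be $t$ with its $j$th entry removed, and define
\[
G_\delta(t):=\max\Bigl\{0,\ 1-\frac1\delta\Bigl|\sum_lt_l\Bigr|-\frac1{\delta^2}\sum_lt_l^2\Bigr\}\in[0,1].
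\]

\begin{lemma}\label{lem:cutoff}
For all $\delta>0$ and all $t$, we have $|\sum_jt_jG_\delta(t_{-j})|\le\max\{6\delta,\max_j|t_j|\}$.
\end{lemma}
\begin{proof}
Let $Q=\sum_jt_j^2$. If $Q>2\delta^2$, then $G_\delta(t_{-j})\ne0$ forces $t_j^2>Q/2$, so at most one term is nonzero. If $Q\le2\delta^2$, then
$|G_\delta(t_{-j})-G_\delta(t)|\le|t_j|/\delta+t_j^2/\delta^2\le(1+\sqrt2)|t_j|/\delta$.
The sum is then at most $|\sum_jt_j|\,G_\delta(t)+(1+\sqrt2)Q/\delta\le6\delta$ in absolute value.
\end{proof}

\subsection{The univariate witness (Proof of Lemma~\ref{lem:witness})}

Let $w(y):=\frac12\min\{\max\{-y-1,0\},\theta^2\}$, and define on the upper half-plane
\[
M(z):=\exp\Bigl(\frac i\pi\int_{-\infty}^{-1}w(u)\Bigl(\frac1{u-z}-\frac1u\Bigr)du\Bigr).
\]
Then $-\ln|M|$ is the Poisson integral of $w$. Hence $M$ is analytic, $|M|\le1$, and its boundary values satisfy $|M(y)|=e^{-w(y)}$. Integration by parts gives
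\[
A:=\frac1\pi\int_{-\infty}^{-1}\frac{w(u)}{u^2}\,du=\frac{\ln(1+\theta^2)}{2\pi}.
\]
For $y>0$ and $u\le-1$, the quantity $\frac1{u-y}-\frac1u$ lies between $\frac y{(1+y)u^2}$ and $\frac y{u^2}$. Therefore
\begin{equation}\label{eq:phase}
|M(y)-e^{iAy}|\le Ay^2\qquad(y>0).
\end{equation}

Choose $\rho=\rho(\eta)<1$ with $\sum_{j\text{ odd}}\rho^j/j^2\ge(1-\eta)\pi^2/8$, and put
\[
S(z):=\frac2\pi\log\frac{1+\rho z}{1-\rho z}=\frac4\pi\sum_{j\text{ odd}}\frac{\rho^jz^j}j,
\qquad
W(y):=\Bigl(\frac{\sin(\eta Ky/2)}{\eta Ky/2}\Bigr)^2 .
\]
On the closed unit disc, $S$ is $C$-Lipschitz, $S(0)=0$ and $|\Im S|\le1$. With $B:=(1+\eta)\sqrt{2d}/\theta$, define
\[
\psi_0(y):=W(y)\,\Im S\bigl(e^{i(B+\eta K)y}M(y)\bigr).
\]

\emph{Property (i).} We have $|\psi_0|\le W\le\min\{1,4/(\eta Ky)^2\}$, and also $|\psi_0|\le CWe^{-w}$. Moreover $-2w(y)-y-y^2/(2\theta^2)\le1$ for all $y$. This is immediate for $y\ge-1-\theta^2$, and otherwise it follows from $-y-y^2/(2\theta^2)\le\theta^2/2$. Thus $\int\psi_0^2\,d\nu\le C\int W^2dy=O_\eta(1/K)$.

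\emph{Property (ii).} Since $S(0)=0$, the function $S(e^{i(B+\eta K)z}M(z))$ is $e^{i(B+\eta K)z}$ times a bounded analytic function on the upper half-plane. The function $e^{i\eta Kz}W(z)$ lies in the Hardy space $H^2$. So $\psi_0$ is the imaginary part of an element of $e^{iBz}H^2$. By the Paley--Wiener theorem, such an element has Fourier transform supported in $[B,\infty)$.

\emph{Property (iii).} Let $\Lambda:=A+B+\eta K$, so that $K\le\Lambda\le(1+3\eta)K$. By \eqref{eq:phase}, for $y>0$,
\[
\bigl|\psi_0(y)e^{-y-y^2/(2\theta^2)}-W(y)\Im S(e^{i\Lambda y})\bigr|\le C\,W(y)\min\{1,\,y+Ky^2\}.
\]
Splitting at $y=K^{-1/2}$ shows that the right side has integral $O_\eta(K^{-3/2})$.

Next, $W(y)=\E_\xi\cos(\xi y)$, where $\xi$ has the triangular distribution on $[-\eta K,\eta K]$. Insert a factor $e^{-\tau y}$ and let $\tau\to0$. For every $a>\eta K$ this gives
\[
\int_0^\infty W(y)\sin(ay)\,dy=\E_\xi\frac a{a^2-\xi^2}\ge\frac1a .
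\]
Summing the series for $S$, we obtain
\[
\int_0^\infty W(y)\Im S(e^{i\Lambda y})\,dy\ge\frac4{\pi\Lambda}\sum_{j\text{ odd}}\frac{\rho^j}{j^2}\ge(1-\eta)\frac\pi{2\Lambda},
\]
which proves (iii).\qed

\subsection{A bounded witness for the cube (Proof of Theorem~\ref{thm:lower})}

Define the even function
\[
\psi(x):=\frac{\psi_0(\theta(x-\theta))+\psi_0(\theta(-x-\theta))}{1+\eta}.
\]
One of the two arguments is always at most $-\theta^2$, and there $|\psi_0|=O_\eta(K^{-2})$. Lemma~\ref{lem:witness} and \eqref{eq:scale} therefore give, for large $k$,
\[
|\psi|\le1,\qquad\|\psi\|_{L^2(dx)}\le1,\qquad k\E[\psi^2]=o(1),\qquad k\E[\psi b]\ge(1-O(\eta))\frac{\pi\ln2}{2K}.
\]
By property (ii), Lemma~\ref{lem:high} applies to $\psi$. Since $d/\ln k\to\infty$ and $K\le d$, we have $ke^{-cd}=o(1/K)$. In particular $k|\E\psi|=o(1/K)$.

Let $G_j:=G_{1/6}\bigl((\psi(x_l))_{l\ne j}\bigr)$ and
\[
g(x):=-\sum_{j=1}^k\psi(x_j)\,G_j .
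\]
By Lemma~\ref{lem:cutoff}, $|g|\le1$. Let $p\in\cP_{k,d}$ be a best approximation to $\Cube$, so that $\|p\|_1\le2$. The factor $G_j$ does not depend on $x_j$. We may thus apply Lemma~\ref{lem:high} to the $j$th term with the other coordinates fixed, which gives $|\E[gp]|\le2ke^{-cd}=o(1/K)$.

It remains to compute the correlation of $g$ with the cube. Write $\Cube=-2b(x_1)J+(2J-1)$, where $J:=\prod_{l\ne1}(1-b(x_l))$ has mean at least $1/2$. We have
\[
\E[1-G_1]\le6\bigl(k|\E\psi|+\sqrt{k\E[\psi^2]}\bigr)+36k\E[\psi^2]=o(1),
\]
so $\E[G_1J]\ge\frac12-o(1)$. By symmetry and independence,
\[
\E[g\cdot\Cube]=2k\,\E[\psi b]\,\E[G_1J]-k\,\E[\psi]\,\E[G_1(2J-1)]\ge(1-O(\eta))\frac{\pi\ln2}{2K}.
\]
The theorem follows from $\|\Cube-p\|_1\ge\E[g\cdot(\Cube-p)]$.\qed

\section{Beating the surface area bound via analytic continuation}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is asymptotically exact, and that its error level is reached at very low degree.

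\begin{theorem}\label{thm:upper}
Let $k$ be large and $D:=\lceil(\frac12+3\eta)\ln k\rceil$.
\begin{enumerate}
\item[(a)] For each fixed integer $r\ge0$, $\err(k,rD)\le a_r+o(1)$.
\item[(b)] For integers $2\le r\le\ln\ln k$, $\err(k,rD)\le(1+O(\eta))\eps_k^*+e^{O(r)}r^{-r}$.
\item[(c)] For $d\ge\ln k\cdot\ln\ln\ln k$, $\err(k,d)\le(1+O(\eta))\frac{\pi\ln2}{2K(d)}$.
\end{enumerate}
\end{theorem}

The main step is to approximate a single Gaussian tail in $L^1+L^2$.

\begin{lemma}\label{lem:tail}
For large $\theta$ and all $d\ge(\frac14+\eta)\theta^2$, there are $u\in\cP_d$ and a decomposition $\one\{x>\theta\}-u=e'+e''$ with $\E e''=0$ and
\[
\|e'\|_{L^1(\nu)}+\frac1\eta\|e''\|_{L^2(\nu)}\le(1+O(\eta))\frac\pi{2K}.
\]
\end{lemma}

Errors of this kind behave well in products.

\begin{definition}
A tuple $v=(v_1,\dots,v_k)$ of complex functions on $\R$ has \emph{size} $(\alpha,\sigma)$ if $v_j=v_j'+v_j''$ with $\E v_j''=0$, $\sum_j\|v_j'\|_1\le\alpha$ and $\sum_j\|v_j''\|_2^2\le\sigma^2$. We put $\Pi(v):=\prod_j(1+v_j(x_j))$. A single function stands for the tuple of $k$ copies of it.
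\end{definition}

Sizes add under sums and scale under multiplication by constants.

\begin{lemma}\label{lem:product}
If $v$ has size $(\alpha,\sigma)$, then $\|\Pi(v)\|_1\le e^{\alpha+\sigma^2/2}$.
\end{lemma}
\begin{proof}
The factors are independent, and $\|1+v_j\|_1\le\|v_j'\|_1+\|1+v_j''\|_2\le1+\|v_j'\|_1+\frac12\|v_j''\|_2^2$.
\end{proof}

We also need the error of the best band-limited approximation to a step; see \cite[Theorem 4]{vaaler}. Appendix~\ref{sec:support} verifies the following form of it.

\begin{fact}\label{fact:extremal}
There is an odd function $R:\R\to\R$ with $\int|R|\,dt=\pi/2$, $|R(t)|\le\min\{1,t^{-2}\}$, and $\widehat R(\xi)=1/(i\xi)$ for $|\xi|>1$.
\end{fact}

\subsection{Approximating a Gaussian tail (Proof of Lemma~\ref{lem:tail})}

We may ignore the requirement $\E e''=0$, because moving the mean of $e''$ into $u$ only decreases $\|e''\|_{L^2(\nu)}$. The infimum of $\|e'\|_{L^1(\nu)}+\eta^{-1}\|e''\|_{L^2(\nu)}$ over decompositions is an equivalent norm on $L^1(\nu)$. Its dual unit ball consists of the real functions $\psi$ with
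\[
|\psi|\le1\qquad\text{and}\qquad\|\psi\|_{L^2(\nu)}\le1/\eta .
\]
By the Hahn--Banach theorem, it suffices to show that every such $\psi$ orthogonal to $\cP_d$ satisfies
\begin{equation}\label{eq:goal}
\int_{y>0}\psi\,d\nu\le(1+O(\eta))\frac\pi{2K}.
\end{equation}

Consider the entire function $\Phi(s):=\int\psi\,e^{sy}\,d\nu$, which is bounded on the strip $\frac12\le\Re s\le1$. Note that $\int e^yd\nu=\sqrt{2\pi}\,\theta$. Using $|\psi|\le1$ on the right edge of the strip and Cauchy--Schwarz on the left edge, we get $|\Phi|\le3\theta$ on both edges when $\theta$ is large.

\medskip\noindent\textbf{Step 1: $\Phi$ is tiny on a segment of the left edge.}
Put $B:=\sqrt{\eta/2}$ if $d\le\theta^2/\eta^2$, and $B:=(1-2\eta)\sqrt{2d}/\theta$ otherwise. We claim that
\begin{equation}\label{eq:segment}
|\Phi(\tfrac12+it)|\le3\theta\,e^{-\eta^2d/8}\qquad(|t|\le B).
\end{equation}
Let $s=\frac12+it$ and $z=s\theta$. In both cases we use that $\tau e^{1-\tau}\le e^{-\eta^2/2}$ for $0\le\tau\le1-\eta$.

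In the first case, $|z|^2\le(\frac14+\frac\eta2)\theta^2$, so $\tau:=|z|^2/d\le1-\eta$. The function $e^{sy}$ is a multiple of $e^{zx}$, whose orthonormal Hermite coefficients are proportional to $z^j/\sqrt{j!}$. The fraction of its squared norm above degree $d$ is therefore
\[
\Pr[\mathrm{Poisson}(|z|^2)>d]\le(\tau e^{1-\tau})^d\le e^{-\eta^2d/2}.
\]
Only that part contributes to $\Phi(s)$, so Cauchy--Schwarz gives \eqref{eq:segment}.

In the second case, $|z|\le\theta/2+B\theta\le(1-\eta)\sqrt{2d}$, so $\tau:=|z|^2/(2d)\le1-\eta$. The entire function $\Psi(\zeta):=\E[\psi e^{\zeta x}]$ vanishes to order more than $d$ at $0$. Since $|\Psi(\zeta)|\le e^{(\Re\zeta)^2/2}$, we have $|e^{-\zeta^2/4}\Psi(\zeta)|\le e^{|\zeta|^2/4}$. The Schwarz lemma on the disc of radius $\sqrt{2d}$ yields
\[
|\Psi(z)|\le|e^{z^2/4}|\,e^{d/2}\tau^{d/2}=e^{(\Re z)^2/2}(\tau e^{1-\tau})^{d/2}\le e^{\theta^2/8-\eta^2d/4}\le e^{-\eta^2d/8}.
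\]
On the left edge $|\Phi(s)|=\sqrt{2\pi}\,\theta\,|\Psi(z)|$, so \eqref{eq:segment} holds again.

\medskip\noindent\textbf{Step 2: $\Phi$ is tiny on a longer segment of the midline.}
Seen from $\frac34+i\xi$, harmonic measure has density $1/\cosh(2\pi(\xi-t))$ on each edge of the strip. Since $\ln|\Phi|$ is subharmonic and bounded above there,
\[
\ln|\Phi(\tfrac34+i\xi)|\le\ln(3\theta)-\frac{\eta^2d}8\int_{-B}^B\frac{dt}{\cosh(2\pi(\xi-t))}.
\]
Let $\Lambda:=B+(1-\eta)(\ln\theta)/\pi$. In both cases $\Lambda\ge(1-3\eta)K$ for large $\theta$. If $|\xi|\le\Lambda$, then $[-B,B]$ contains an interval of length $\min\{B,1\}$ whose points are all within $1+(1-\eta)(\ln\theta)/\pi$ of $\xi$. So the integral is at least $c\,\theta^{-2(1-\eta)}$. As $\theta^2\le4d$, we conclude that
\begin{equation}\label{eq:gap}
|\Phi(\tfrac34+i\xi)|\le3\theta\exp(-cd^{\,\eta})\qquad(|\xi|\le\Lambda).
\end{equation}

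\medskip\noindent\textbf{Step 3: a spectral gap limits correlation with a step.}
In this step, norms and integrals are with respect to $dy$. Let
\[
h(y):=\psi\,e^{-y/4-y^2/(2\theta^2)},\qquad\chi(y):=e^{-3y/4}\one\{y>0\},\qquad R_\Lambda(y):=R(\Lambda y).
\]
The left side of \eqref{eq:goal} equals $\int h\chi$, and $\widehat h(\xi)=\Phi(\frac34-i\xi)$. Treating $y<0$ and $y>0$ separately gives $\|h\|_2^2\le\eta^{-2}+2$. Define $V$ by
\[
\chi=R_\Lambda-\tfrac34R_\Lambda*\chi+V .
\]
We bound the integral of $h$ against each of the three terms.

First, $|h|\le e^{\eta/4}$ on $[-\eta,\eta]$, and $R_\Lambda$ has $L^2$ norm $O_\eta(\Lambda^{-2})$ outside this interval. Hence
\[
\Bigl|\int hR_\Lambda\Bigr|\le e^{\eta/4}\frac\pi{2\Lambda}+O_\eta(\Lambda^{-2}).
\]

Second, $\int R_\Lambda=0$ and $\|\chi(\cdot-t)-\chi\|_2\le|t|^{1/2}$. Hence $\|R_\Lambda*\chi\|_2\le\int|R_\Lambda(t)|\,|t|^{1/2}dt=O(\Lambda^{-3/2})$, and the second term contributes $O_\eta(\Lambda^{-3/2})$.

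Third, $\widehat\chi(\xi)=1/(\frac34+i\xi)$, so $\widehat V=\widehat\chi\cdot(1-i\xi\widehat{R_\Lambda})$. This is $O(1)$ and vanishes for $|\xi|>\Lambda$. By Parseval and \eqref{eq:gap}, $|\int hV|=O(\Lambda\theta\exp(-cd^{\,\eta}))$. This is $o(1/\Lambda)$ because $\Lambda$ and $\theta$ are $O(\sqrt d)$.

Adding the three bounds proves \eqref{eq:goal}.\qed

\subsection{From one coordinate to the cube (Proof of Theorem~\ref{thm:upper})}

We repeatedly combine Lemma~\ref{lem:product} with Cauchy's estimate: if a polynomial $H(s,t)=\sum H_{ij}s^it^j$ with coefficients in $L^1$ has norm at most $m$ whenever $|s|=\rho_1$ and $|t|=\rho_2$, then $\|H_{ij}\|_1\le m\rho_1^{-i}\rho_2^{-j}$.

For $d\ge D$, Lemma~\ref{lem:tail} applies to both tails of $b$. By \eqref{eq:scale}, we obtain $u_d\in\cP_d$ with $b-u_d=e'+e''$, where $e'$ has size $(\alpha,0)$ and $e''$ has size $(0,\sigma)$ for
\[
\alpha=(1+O(\eta))\frac{\pi\ln2}{2K(d)},\qquad\sigma=O\Bigl(\frac\eta{K(d)}\Bigr).
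\]
The polynomial $H(s,t)=\Pi(-b+se'+te'')$ has norm at most $10$ when $|s|=1/\alpha$ and $|t|=1/\sigma$. So $\|H_{ij}\|_1\le10\alpha^i\sigma^j$. Directly, $H_{00}=\Pi(-b)$ and $\|H_{10}\|_1\le\alpha(1-\mu)^{k-1}=(\frac12+o(1))\alpha$. Evaluating at $s=t=1$ gives
\begin{equation}\label{eq:full}
\bigl\|\Cube-(2\Pi(-u_d)-1)\bigr\|_1\le(1+o(1))\alpha+O(\alpha^2+\sigma)\le(1+O(\eta))\frac{\pi\ln2}{2K(d)}.
\end{equation}
It remains to reduce the total degree. Write $\Pi(sv)=\sum_js^jS_j(v)$. Then $S_j(u_d)$ has degree at most $jd$, and $S_j(b)=\binom Nj$.

\emph{Part (a).} Apply Cauchy's estimate to $H(s,t)=\Pi(sb+t(u_D-b))$ with $|s|=1$ and $|t|=K(D)$. Since $S_j(u_D)=\sum_{l\le j}H_{j-l,l}$ and $S_j(b)=H_{j0}$, we get $\|S_j(u_D)-\binom Nj\|_1=O(1/K(D))$. So $P_r(N)$ is within $o(1)$ of a polynomial of degree at most $rD$. By Lemma~\ref{lem:poisson},
\[
\|\nor(N)-P_r(N)\|_1=|\E P_r(N)|=\Bigl|2\sum_{j\le r}\binom kj(-\mu)^j-1\Bigr|\to a_r .
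\]

\emph{Part (b).} Here $\frac{\pi\ln2}{2K(D)}\sim\eps_k^*$ and $r=O(K(D))$. For $|s|=r$, the function $su_D$ has size $(O(r),O(1))$, so $\|S_j(u_D)\|_1\le e^{O(r)}r^{-j}$. Deleting the terms with $j>r$ from $\Pi(-u_D)$ leaves degree at most $rD$ and adds $e^{O(r)}r^{-r}$ to \eqref{eq:full}.

\emph{Part (c).} We use a coarse and a fine approximation, and allow the fine one in only one coordinate at a time. Let
\[
K=K(d),\qquad r=\lceil\eta^2\ln K\rceil,\qquad d_0=\lfloor\eta d/r\rfloor,\qquad d_1=\lfloor(1-\eta)d\rfloor .
\]
The hypothesis on $d$ gives $\ln K\le d/\ln k$ for large $k$. Hence $d_0\ge\frac{\ln k}{2\eta}-1\ge D$. Also $K(d_0)\ge cK/\sqrt r$ and $K(d_1)\ge(1-\eta)K$. Thus $u_{d_0}$ has size $(1,1)$, and $u_{d_1}-u_{d_0}$ has size $(\delta,\delta)$ with $\delta=O_\eta(\sqrt r/K)$.

Apply Cauchy's estimate to $H(s,t)=\Pi(-su_{d_0}-t(u_{d_1}-u_{d_0}))$ with $|s|=e^{2/\eta^2}$ and $|t|=1/\delta$. This gives $\|H_{ij}\|_1\le Ce^{-2i/\eta^2}\delta^j$. The sum of the $H_{ij}$ with $i\le r$ and $j\le1$ has degree at most $rd_0+d_1\le d$. Its distance from $H(1,1)=\Pi(-u_{d_1})$ is $O_\eta(K^{-2}+\delta^2)=o(1/K)$. Now use \eqref{eq:full} at degree $d_1$.\qed

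\section{Hardness of approximation to large error via a Poisson limit}\label{sec:stairs}

Parts (a) and (b) of Theorem~\ref{thm:upper} pay about $\frac12\ln k$ in degree for each level of inclusion--exclusion. This section shows that the price is necessary.

\begin{theorem}\label{thm:stairs}
Let $k$ be large, let $r\ge0$ be an integer, and let $d\le(r+1)(\frac12-\eta)\ln k$.
\begin{enumerate}
\item[(a)] If $r$ is fixed, then $\err(k,d)\ge a_r-o(1)$.
\item[(b)] If $r\le\ln\ln k$, then $\err(k,d)\ge\frac1{3\cdot2^r(r+1)!}-O(1/\ln k)$.
\end{enumerate}
\end{theorem}

Put $D':=\lfloor(\frac12-\eta)\ln k\rfloor$, $m:=\lceil\ln k\rceil$, $\ell:=\lfloor k/m\rfloor$ and $\kappa:=\ell\mu\sim(\ln2)/m$. We split the coordinates into $m$ blocks of size $\ell$. Each block is summarized by one bit that is invisible to polynomials of degree $D'$.

\begin{lemma}\label{lem:block}
For large $k$, there is a joint distribution of $x\sim\mathcal N(0,I_\ell)$ and $Y\in\{0,1\}$ such that $\E[q(x)\mid Y]=\E q$ for all $q\in\cP_{\ell,D'}$, and $\Pr[Y\ne\max_jb(x_j)]=O(m^{-2})$.
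\end{lemma}

\subsection{A resilient bit for each block (Proof of Lemma~\ref{lem:block})}

For large $k$ we have $\theta\ge(1+\eta/2)2\sqrt{D'}$. By Lemma~\ref{lem:range}, every $q\in\cP_{D'}$ satisfies
\[
\E[bq^2]\le k^{-c}\|q\|_2^2\qquad\text{and}\qquad\max_{|x|\le\theta}q(x)^2\le k\|q\|_2^2 .
\]
In particular $\E[(1-b)q^2]\ge\frac12\|q\|_2^2$. So there is $q_0\in\cP_{D'}$ with $\E[(1-b)q_0q]=\E[(b-\mu)q]$ for all $q\in\cP_{D'}$. Taking $q=q_0$ and using Cauchy--Schwarz gives $\|q_0\|_2\le2(\sqrt{\mu k^{-c}}+\mu)$. After decreasing $c$, the function $v:=(1-b)q_0$ therefore satisfies
\[
\E v=0,\qquad|v|\le k^{-c},\qquad k\E[v^2]\le k^{-2c},\qquad b-\mu-v\perp\cP_{D'} .
\]

Let $\delta:=m^{-3}$, and define
\[
G_j:=G_\delta\bigl((v(x_l))_{l\ne j}\bigr)\prod_{l\ne j}(1-b(x_l)),\qquad
g(x):=\sum_{j=1}^\ell(b-\mu-v)(x_j)\,G_j .
\]
Since $G_j$ does not depend on $x_j$, the function $g$ is orthogonal to $\cP_{\ell,D'}$.

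Let $I:=\max_jb(x_j)$. If $I=0$, then $g\in[-\kappa-6\delta,6\delta]$ by Lemma~\ref{lem:cutoff}. If $I=1$, then $G_j\ne0$ forces $j$ to be the only index with $b(x_j)=1$, and there $v(x_j)=0$. In that case $g=(1-\mu)\sum_jb(x_j)G_j\in[0,1]$. We may thus define $Y$ by
\[
\Pr[Y=1\mid x]:=\frac{g(x)+\kappa+6\delta}{1+\kappa+6\delta}.
\]
Orthogonality gives $\E[qY]=\E q\cdot\E Y$ for $q\in\cP_{\ell,D'}$, which is the first claim. It also gives $\E Y\le\kappa+6\delta$.

Finally, $\E G_1\ge1-\kappa-k^{-c}/\delta-k^{-2c}/\delta^2=1-O(1/m)$. Hence
\[
\E[YI]\ge\frac{(1-\mu)\kappa\,\E G_1}{1+\kappa+6\delta}\ge\kappa-O(m^{-2}).
\]
As $\E I\le\kappa$, we conclude that $\Pr[Y\ne I]=\E Y+\E I-2\E[YI]=O(m^{-2})$.\qed

\subsection{Reduction to one variable (Proof of Theorem~\ref{thm:stairs})}

Generate bits $Y_1,\dots,Y_m$ for the blocks independently by Lemma~\ref{lem:block}, and let $Z:=\sum_iY_i$. Then $Z$ is binomial with $m$ trials and mean $\ln2+o(1)$. Fewer than $m$ coordinates lie outside the blocks, so $\Cube(x)=\nor(Z)$ except with probability $O(1/m)$.

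Let $p\in\cP_{k,d}$ be a best approximation to $\Cube$. Since $d<(r+1)(D'+1)$, each monomial of $p$ has degree more than $D'$ in at most $r$ blocks. By independence of the blocks, $\E[p\mid Y_1,\dots,Y_m]$ is a polynomial of degree at most $r$ in the bits. Symmetrizing gives $\E[p\mid Z]=P(Z)$ for some $P\in\cP_r$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E|\nor(Z)-P(Z)|\le\E|\nor(Z)-p(x)|\le\err(k,d)+O(1/m).
\end{equation}

For (a), $Z$ converges in distribution to a Poisson variable with mean $\ln2$. By \eqref{eq:jensen}, the values $P(0),\dots,P(r)$ stay bounded as $k\to\infty$. Every subsequence thus has a further subsequence along which the coefficients of $P$ converge. Fatou's lemma and Lemma~\ref{lem:poisson} give $\liminf\err(k,d)\ge a_r$.

For (b), the binomial formula gives $\Pr[Z=j]\ge2^{-j}/(3\cdot j!)$ for $j\le r+1$ and large $k$. The $(r+1)$st finite difference of $P$ vanishes, so
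\[
2=\sum_{j=0}^{r+1}(-1)^j\binom{r+1}j(\nor(j)-P(j))\le3\cdot2^{r+1}(r+1)!\ \E|\nor(Z)-P(Z)| .
\]
Combining this with \eqref{eq:jensen} completes the proof.\qed

\section{The complexity of SQ learning to arbitrary excess error}\label{sec:sq}

Since $\eta$ is arbitrary, Theorem~\ref{thm:error}(i) follows from Theorems~\ref{thm:upper}(a) and~\ref{thm:stairs}(a). Theorem~\ref{thm:error}(ii) follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}(c) together with \eqref{eq:scale}. We now invert these estimates.

\begin{theorem}\label{thm:degree}
Fix $\zeta\in(0,1)$ and let $k\to\infty$. Then
\[
\frac{\deg_\eps(\Cube)}{\ln k}\sim
\begin{cases}
r/2&\text{if $\eps\in(a_r,a_{r-1})$ is fixed, $r\ge1$},\\[4pt]
\dfrac{\ln(1/\eps)}{2\ln\ln(1/\eps)}&\text{if $\eps\to0$ and $\eps\ge(1+\zeta)\eps_k^*$},\\[10pt]
\Bigl(\dfrac{\pi\ln2}2\Bigr)^2\Bigl(\dfrac1\eps-\dfrac1{\eps_k^*}\Bigr)^2&\text{if $0<\eps\le(1-\zeta)\eps_k^*$}.
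\end{cases}
\]
\end{theorem}
\begin{proof}
The first case restates Theorem~\ref{thm:error}(i).

In the second case, take integers $r_\pm\sim(1\pm\eta)\ln(1/\eps)/\ln\ln(1/\eps)$. Both are at most $\ln\ln k$. With $r=r_+$, Theorem~\ref{thm:upper}(b) gives error at most $(1+O(\eta))\eps_k^*+\eps^{1+\eta-o(1)}$. This is below $\eps$ when $\eta$ is small compared with $\zeta$. With $r=r_-$, Theorem~\ref{thm:stairs}(b) gives error at least $\eps^{1-\eta+o(1)}-O(1/\ln k)>\eps$. Now let $\eta\to0$.

In the third case, let $d^*$ be the claimed degree. It is at least a constant times $\ln k\,(\ln\ln k)^2$, so Theorem~\ref{thm:error}(ii) applies to $d\sim(1\pm\eta)^2d^*$. It gives
\[
\frac1{\err(k,d)}\sim\frac1\eps\pm\eta\Bigl(\frac1\eps-\frac1{\eps_k^*}\Bigr).
\]
The expression in parentheses is at least $\zeta/\eps$, so $\deg_\eps(\Cube)$ lies between these two degrees for large $k$.
\end{proof}

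\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:sq}
Fix $\zeta\in(0,1)$. Let $k$ be sufficiently large, $k\le n^{0.49}$ and $n^{-c_0}\le\eps\le1/20$. Let $\mathcal C=\{x\mapsto\Cube(Px):P\in\R^{k\times n},\ PP^{\mathsf T}=I_k\}$, and put
\[
\Delta:=\begin{cases}
\ln k\cdot\ln(1/\eps)/\ln\ln(1/\eps)&\text{if }2\eps\ge(1+\zeta)\eps_k^*,\\
\ln k/\eps^2&\text{if }2\eps\le(1-\zeta)\eps_k^*.
\end{cases}
\]
Some SQ algorithm agnostically learns $\mathcal C$ to excess error $\eps$ with running time and inverse tolerance $n^{O(\Delta)}$. Every SQ algorithm that does so makes $2^{n^{\Omega(1)}}$ queries or a query of tolerance $n^{-\Omega(\Delta)}$. The implied constants here may depend on $\zeta$.
\end{theorem}
\begin{proof}
Let $\eps_1:=\eps(1+\zeta/2)/(1+\zeta)$. Both $\deg_{2\eps}(\Cube)$ and $\deg_{2\eps_1}(\Cube)$ are $\Theta(\Delta)$. This follows from the last two cases of Theorem~\ref{thm:degree} when $\eps$ is below a small constant, and from the first case and monotonicity otherwise. Apply Fact~\ref{fact:dkpz} with $\eps$, and Fact~\ref{fact:kkms} with $\eps_1$ and $\eps'=\eps-\eps_1$.
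\end{proof}

\appendix

\section{Discussion}\label{sec:discussion}

\subsection{Agnostically learning arbitrary boxes}

A \emph{$k$-box} is the $\pm1$ indicator of a set $\{x:Px\in I_1\times\dots\times I_k\}$, where $PP^{\mathsf T}=I_k$ and the $I_j$ are intervals, possibly unbounded. The improved upper bound does not depend on the symmetry of the cube.

\begin{theorem}\label{thm:box}
For $k\ge2$ and $0<\eps\le1/2$, every $k$-box $f$ satisfies
\[
\deg_\eps(f)\le O(\log k\cdot\log(1/\eps))+\exp(O(\eps^{-3})).
\]
\end{theorem}
\begin{proof}
Let $b_j$ be the indicator of $\R\setminus I_j$, and let $T:=\sum_j\E b_j$. It suffices to approximate $\prod_j(1-b_j(x_j))$ to error $O(\eps)$. If $T>\ln(1/\eps)$, the zero polynomial does this, so assume otherwise. Let $\theta_0:=\exp(C\eps^{-3})$ for a large absolute constant $C$. Call $j$ \emph{light} if $I_j\supseteq[-\theta_0,\theta_0]$, and \emph{heavy} otherwise. By independence, we may approximate the light and heavy products separately and multiply the results.

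There are at most $Te^{\theta_0^2}$ heavy indices. Intersections of $m$ halfspaces have $\eps$-approximate degree $O(\log m/\eps^4)$ \cite{kos}, so the heavy product needs degree only $O(\theta_0^2/\eps^4)$.

For light $j$, the function $b_j$ is a sum of at most two tail indicators with thresholds $\theta\ge\theta_0$. Delete the tails with $\theta^2>2\ln(k/\eps)$, at total cost at most $2\eps$, and let $b$ denote the remaining tuple. Apply Lemma~\ref{lem:tail} to each remaining tail with $\eta=1/10$ and $d=\lceil\theta^2\rceil$. A tail of mass $\mu'$ gets $\|e'\|_1=O(\mu'\eps^3)$ and $\|e''\|_2^2=O(\mu'\eps^6)$. We obtain a tuple $u$ of polynomials of degree $O(\log(k/\eps))$ such that $b-u$ has size $(O(\eps^2),O(\eps^2))$.

For $|t|=\eps^{-2}$, Lemma~\ref{lem:product} gives $\|\Pi(-b+t(b-u))\|_1\le e^{T+O(1)}=O(1/\eps)$. By Cauchy's estimate, $\|\Pi(-u)-\Pi(-b)\|_1=O(\eps)$. Likewise $\|\Pi(su)\|_1=O(\eps^{-2})$ for $|s|=2$, so $\|S_j(u)\|_1=O(\eps^{-2}2^{-j})$. We may therefore truncate $\Pi(-u)$ after $O(\log(1/\eps))$ terms.
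\end{proof}

An exponential additive term cannot be avoided in a bound of this form. Indeed, if $\ln\ln k=1/\eps$, then Theorem~\ref{thm:degree} gives $\deg_\eps(\Cube)=\Theta(e^{1/\eps}/\eps^2)$, while the first term is only $O(e^{1/\eps}\log(1/\eps))$.

\subsection{On the scope of the results}

Our results are asymptotic. Since $\eps_k^*$ decays very slowly, the transition is visible only for enormous $k$. We have not determined the degree inside the window $\eps=(1+o(1))\eps_k^*$ or at the values $\eps=a_r$, and we have not optimized the exponent $3$ in Theorem~\ref{thm:box}. The upper bounds use the independence of the facet directions, so they make no claim about intersections of halfspaces with arbitrary normals.

\section{Supporting proofs}\label{sec:support}

\subsection{The restricted range inequality (Proof of Lemma~\ref{lem:range})}

Let $h_j$ be the orthonormal Hermite polynomials. For $\tau>0$, Mehler's formula states that
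\[
\sum_{j\ge0}e^{-2\tau j}h_j(x)^2=(1-e^{-4\tau})^{-1/2}\exp\bigl(\tfrac12(1-\tanh\tau)x^2\bigr).
\]
Choose $\tau=\tau(\eta)$ so small that $c:=\frac12(\tanh\tau-\tau/(1+\eta)^2)>0$. For $|x|\le X$, Cauchy--Schwarz gives
\[
|q(x)|^2\le\|q\|_2^2\sum_{j\le d}h_j(x)^2\le C\|q\|_2^2\exp\bigl(2\tau d+\tfrac12(1-\tanh\tau)X^2\bigr)\le Ce^{(1/2-c)X^2}\|q\|_2^2 .
\]
For $|x|>X$, the same bound with $|x|$ in place of $X$ gives $|q(x)|^2\phi(x)\le Ce^{-cx^2}\|q\|_2^2$. Integrating proves the second claim.\qed

\subsection{Optimality of inclusion--exclusion (Proof of Lemma~\ref{lem:poisson})}

We have $P_r(0)=1$, and $P_r(z)=2(-1)^r\binom{z-1}r-1$ for integers $z\ge1$. So $\nor-P_r$ vanishes on $\{0,\dots,r\}$ and has constant sign beyond. Since $\E\,\nor(Z)=0$ and $\E\binom Zj=(\ln2)^j/j!$, its $L^1$ norm is $|2\sum_{j\le r}(-\ln2)^j/j!-1|$. This equals $a_r$ by Taylor's formula with integral remainder.

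Adding $Q\in\cP_r$ to $P_r$ changes the error by at least
\[
\E\bigl[|Q(Z)|\one\{Z\le r\}\bigr]-\E\bigl[|Q(Z)|\one\{Z>r\}\bigr].
\]
Write $Q=\sum_{j\le r}Q(j)L_j$ in the Lagrange basis for the nodes $0,\dots,r$. For $z>r$ we have $|L_j(z)|=\frac{z(z-1)\cdots(z-r)}{(z-j)\,j!\,(r-j)!}$. Hence
\[
\sum_{z>r}\frac{\Pr[Z=z]}{\Pr[Z=j]}|L_j(z)|=\frac1{(r-j)!}\sum_{i\ge0}\frac{(\ln2)^{i+r+1-j}}{i!\,(i+r+1-j)}=a_{r-j}\le1 .
\]
So the change is nonnegative, and $P_r$ is optimal.\qed

\subsection{The extremal function (Verification of Fact~\ref{fact:extremal})}

For $t>0$, let
\[
A(t):=\int_0^\infty e^{-tu}\tanh(\pi u/2)\,du=\frac1t+2\sum_{j\ge1}\frac{(-1)^j}{t+j\pi},
\]
and put $R(t):=\frac12A(|t|)\sin t$. The bound $0\le A(t)\le\min\{1/t,\pi/(2t^2)\}$ gives the stated decay. Since $\int_0^\infty|\sin t|\,e^{-tu}dt=\coth(\pi u/2)/(1+u^2)$, we get $\int|R|\,dt=\int_0^\infty du/(1+u^2)=\pi/2$.

The series continues $A$ meromorphically, and the partial fraction expansion of the cosecant gives $A(z)-A(-z)=2/\sin z$. Therefore $\one\{t>0\}-R(t)$ agrees for $t\ne0$ with the entire function
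\[
U(z):=1-\tfrac12A(z)\sin z=-\tfrac12A(-z)\sin z .
\]
Pairing consecutive terms shows that $A(z)-1/z$ is bounded for $\Re z\ge0$. Using one expression for $U$ in each half-plane, we get $|U(z)|=O(e^{|\Im z|})$. By the Paley--Wiener--Schwartz theorem, $\widehat U$ is supported in $[-1,1]$. Differentiating $R=\one\{t>0\}-U$ as a distribution gives $i\xi\widehat R(\xi)=1$ for $|\xi|>1$.\qed

\end{document}
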